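# A short proof of the Király–Makai theorem on even factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

T. Király and M. Makai proved that the linear program of the maximum weight even factor problem has integer primal and dual optimal solutions, provided that the weights are integers and every odd dicycle can be reversed without changing its weight. Moreover, the odd sets used by the dual solution can be chosen to form a laminar family and to induce strongly connected symmetric subgraphs. We derive the whole statement from Egerváry's theorem on bipartite matchings by a short induction, which needs no uncrossing, rounding, ear-decomposition or alternating path.

## 1 Introduction

A set of edges of a digraph will be called a *factor* if it forms vertex-disjoint directed paths and directed cycles (*dipaths* and *dicycles*). It is an *even factor* if none of its dicycles has odd length. Even factors were introduced by Cunningham and Geelen [3] as an extension of matchings and of their path-matchings [2]. Finding a largest even factor is NP-hard, but min-max formulae hold under symmetry assumptions, as shown in [3] and by Pap and Szegő [8]. Király and Makai [6] proved a weighted theorem which covers these cases.

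Our digraphs have neither loops nor parallel edges. For a digraph $G=(V,A)$ and $S\subseteq V$, the subgraph induced by $S$ is $G[S]$, its edge set is $i(S)$, and $G-S=G[V-S]$. The edges entering and leaving a vertex $v$ form the sets $\delta^{in}(v)$ and $\delta^{out}(v)$. The reverse of an edge $e$ or of a dicycle $C$ is written $\overline e$ or $\overline C$. A digraph is *symmetric* if it contains the reverse of each of its edges. Given $c:A\to\mathbb R$, the pair $(G,c)$ is *hardly symmetric* if, for each odd dicycle $C$ of $G$, the dicycle $\overline C$ is also in $G$ and $c(\overline C)=c(C)$. A family of sets is *laminar* if any two members are disjoint or nested.

**Theorem 1.1** (Király and Makai). *Let $(G=(V,A),c)$ be a hardly symmetric pair with $c$ integral. Then both the linear program*

$$
\begin{aligned}
\max\ cx,\qquad &x\in\mathbb R^A,\ x\ge 0,\\
&x(\delta^{in}(v))\le 1,\quad x(\delta^{out}(v))\le 1 &&(v\in V),\\
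&x(i(S))\le |S|-1 &&(S\subseteq V,\ |S|\text{ odd})
\end{aligned}
\tag{1}
$$

*and its dual have integer optimal solutions. The integer dual optimum $(\lambda^{in}_v,\lambda^{out}_v,z_S)$ can be chosen so that the sets $S$ with $z_S>0$ form a laminar family and each of them induces a strongly connected symmetric subgraph.*

We know of two kinds of earlier proof. Király and Makai first describe the blocks of $G$ by ear-decompositions. They then analyse an extremal rational dual optimum by uncrossing and further exchanges, round it one residue class at a time, and obtain primal integrality from a variant of total dual integrality. Takazawa [9] proved the integrality by a primal-dual algorithm based on those of Edmonds [4] and Pap [7], and extended this approach in [10, 11]. It involves a search for augmenting paths, nested shrinking and expansion, dual updates, and a proof of termination.

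The proof below is an induction on the number of vertices that are neither sources nor sinks. We replace a suitable odd set by one source and one sink, and take primal and dual optima of the new instance from the induction hypothesis. When these are carried back to $G$, at most one odd dicycle can appear. Such a dicycle would allow us to enlarge the odd set, so it does not appear if the set was chosen maximal.

Several ingredients are borrowed. Shrinking an odd set with reduced weights goes back to Edmonds [4], and shrinking and expansion for even factors were developed in [7, 9, 11]. Our critical sets and good dual solutions are directed analogues of the factor-critical sets and positively-critical duals of Chandrasekaran, Végh and Vempala [1], who also merge an odd cycle with the maximal dual sets that it meets. What we add is the induction, together with the comparison in Claim 4.1, which shows that the dual solution it supplies can always be carried back.

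Section 2 sets up the notation and states two lemmas, which are proved in Section 3. The induction is carried out in Section 4.

## 2 Preliminaries

Apart from weak duality, we use only the following result [5]. Edges of negative weight may be ignored in it, so the weights can have any sign.

**Theorem 2.1** (Egerváry). *In a bipartite graph with integer edge weights $c$, there are a matching $M$ and a nonnegative integer function $\pi$ on the vertices such that $\pi(u)+\pi(v)\ge c(uv)$ for every edge $uv$, equality holds on $M$, and $\pi$ is zero on the vertices not covered by $M$.*

A *dual solution* of (1) is a nonnegative vector $y=(\lambda^{in},\lambda^{out},z)$ for which every edge $uv$ has nonnegative *slack*

$$\lambda^{out}_u+\lambda^{in}_v+\sum_{T\ni u,v}z_T-c(uv).$$

Edges of slack zero are *tight*. The *value* of $y$ is $\sum_v(\lambda^{in}_v+\lambda^{out}_v)+\sum_T(|T|-1)z_T$, and we put $\mathcal F(y)=\{T:z_T>0\}$. A factor $F$ *fits* $y$ if

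- **(a)** every edge of $F$ is tight;
- **(b)** $|F\cap i(T)|=|T|-1$ for every $T\in\mathcal F(y)$;
- **(c)** $F$ enters every vertex $v$ with $\lambda^{in}_v>0$ and leaves every vertex $v$ with $\lambda^{out}_v>0$.

These are the complementary slackness conditions. Even factors are feasible for (1), so if an even factor fits $y$, then both are optimal.

A set $S$ *separates* $y$ if each member of $\mathcal F(y)$ lies in $S$ or in $V-S$. In this case the variables indexed by the vertices and subsets of $V-S$ form a dual solution for $G-S$ with the same slacks. We call it the *restriction* of $y$ to $G-S$.

Let $|S|$ be odd. An even factor of $G[S]$ has $|S|-1$ edges exactly when it covers $S$ by one dipath (possibly a single vertex) and some even dicycles. If the dipath runs from $s$ to $t$, we speak of an *$(s,t)$-factor of $S$*. Since $|S|$ is odd, **this dipath has an even number of edges**.

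An odd set $S$ is *critical* for $y$ if for all $s,t\in S$, not necessarily distinct, it has an $(s,t)$-factor $F_S(s,t)$ that consists of tight edges and satisfies (b) for the members $T\subseteq S$ of $\mathcal F(y)$. For $T=S$ condition (b) is automatic. Thus criticality depends only on the tight edges of $G[S]$ and on the members of $\mathcal F(y)$ properly contained in $S$. Singletons are critical.

A dual solution $y$ is *good* if it is integer and $\mathcal F(y)$ is a laminar family of critical sets. In the next two lemmas, $(G,c)$ is hardly symmetric and $y$ is a dual solution.

**Lemma 2.2.** *If $S$ is critical, then $G[S]$ is strongly connected and symmetric.*

**Lemma 2.3.** *Let $\mathcal P$ be a partition of $V$ into critical sets such that each member of $\mathcal F(y)$ lies in one class. Let $F$ be a factor of tight edges such that $F\cap i(P)$ is an even factor with $|P|-1$ edges for every $P\in\mathcal P$. If $C$ is an odd dicycle of $F$, then the union $U$ of the classes met by $C$ is critical, and no edge of $F$ enters or leaves $U$.*

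## 3 Structure of critical sets

*Proof of Lemma 2.2.* The dipaths of the factors $F_S(s,t)$ show strong connectivity. An edge $uv\in i(S)$ forms an odd dicycle with the even dipath of $F_S(v,u)$, so $vu\in A$. □

*Proof of Lemma 2.3.* In each class $P$, the set $F\cap i(P)$ consists of an even dipath and even dicycles. If $C$ meets $P$, then it avoids these dicycles and contains the whole dipath. Hence $C$ consists of the dipaths of distinct classes $P_1,\dots,P_k$, joined by edges $e_h$ from $P_h$ to $P_{h+1}$ (indices modulo $k$). The dipaths are even, so $k$ is odd, and therefore $|U|$ is odd. Also $k\ge3$, because $F\cap i(P_1)$ contains no odd dicycle. Every vertex of $U$ lies on a dicycle of $F\cap i(U)$, so no edge of $F$ enters or leaves $U$.

Each dual variable contributes equally to the total slack of $C$ and to that of $\overline C$. As $c(C)=c(\overline C)$, both totals are zero. Thus the edges $\overline e_h$ are tight as well.

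Let $s\in P_i$ and $t\in P_j$. View the classes as the vertices of a cycle of length $k$, which can be traversed in either direction by the edges $e_h$ and $\overline e_h$. One of the two routes from $P_i$ to $P_j$ has even length (zero if $i=j$). Select its edges. The classes off this route are consecutive and even in number. Divide them into pairs $P_h,P_{h+1}$, and select both $e_h$ and $\overline e_h$ for each pair.

Put $s_i=s$, and for $h\ne i$ let $s_h$ be the head of the unique selected edge entering $P_h$. Put $t_j=t$, and for $h\ne j$ let $t_h$ be the tail of the unique selected edge leaving $P_h$. Add all the factors $F_{P_h}(s_h,t_h)$ to the selected edges. The route becomes a dipath from $s$ to $t$, each pair gives a dicycle of length two, and the remaining vertices of $U$ are covered by even dicycles inside the classes. This is an $(s,t)$-factor of $U$ made of tight edges. It satisfies (b) for every member of $\mathcal F(y)$ contained in $U$, since such a member lies in some $P_h$. □

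## 4 Proof of Theorem 1.1

By Lemma 2.2, it suffices to prove the following statement.

> *For every hardly symmetric pair with integer weights, some even factor fits some good dual solution.*

Call a vertex *inner* if it has both an entering and a leaving edge. We use induction on the number of inner vertices. If there is none, then $G$ is bipartite, with the tails on one side and the heads on the other. Take the matching of Theorem 2.1, put $\lambda^{out}=\pi$ on the tails and $\lambda^{in}=\pi$ on the heads, and set all other variables to zero.

Now let $w$ be an inner vertex. Consider the pairs $(y,S)$ such that

$$
\begin{gathered}
y\text{ is a good dual solution},\quad w\in S,\quad S\text{ is critical and separates }y,\\
\text{and the restriction of }y\text{ to }G-S\text{ is optimal for }G-S.
\end{gathered}
\tag{2}
$$

There is such a pair with $S=\{w\}$: apply the induction hypothesis to $G-w$, and give $\lambda^{in}_w$ and $\lambda^{out}_w$ large integer values. **Choose a pair satisfying (2) with $|S|$ maximum.** Write $y=(\lambda^{in},\lambda^{out},z)$, let $\nu$ be the optimum of (1) for $G-S$, and put

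$$p=\min_{v\in S}\lambda^{out}_v,\qquad q=\min_{v\in S}\lambda^{in}_v .$$

Construct a weighted digraph $G'$ from $G-S$ by adding a source $a$, a sink $b$, and the following edges:

- for each edge $uv$ leaving $S$, an edge $av$ of weight $c(uv)-\lambda^{out}_u+p$;
- for each edge $uv$ entering $S$, an edge $ub$ of weight $c(uv)-\lambda^{in}_v+q$.

Among parallel edges keep only one of largest weight. Each edge of $G'$ thus has an *original* in $G$, the edges of $G-S$ being their own originals.

All dicycles of $G'$ lie in $G-S$, so $G'$ with its weights is hardly symmetric. Its inner vertices are inner vertices of $G$ other than $w$. By induction, $G'$ has an even factor $F'$ that fits a good dual solution $y'$. Let $p'$ be the out-variable of $a$ and $q'$ the in-variable of $b$ in $y'$. By Lemma 2.2, a member of $\mathcal F(y')$ containing $a$ or $b$ is a singleton, so $\{a,b\}$ separates $y'$.

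**Claim 4.1.** $p'+q'\le p+q$.

*Proof.* The restriction of $y'$ to $G-S$ has value at least $\nu$, so $y'$ has value at least $\nu+p'+q'$. On the other hand, extend the restriction of $y$ to $G-S$ by the out-variable $p$ at $a$, the in-variable $q$ at $b$, and zeros elsewhere. Each edge of $G'$ then has the slack that its original has under $y$. We obtain a dual solution for $G'$ of value $\nu+p+q$, and the claim follows from the optimality of $y'$. □

Define $\hat y=(\hat\lambda^{in},\hat\lambda^{out},\hat z)$ on $G$ as follows. On the vertices and subsets of $V-S$ it agrees with $y'$. On those of $S$, let

$$
\begin{aligned}
\hat\lambda^{out}_v&=\lambda^{out}_v-p+p', &\qquad \hat\lambda^{in}_v&=\lambda^{in}_v-q+q' &&(v\in S),\\
\hat z_S&=z_S+(p+q)-(p'+q'), &\qquad \hat z_T&=z_T &&(T\subsetneq S).
\end{aligned}
$$

All other variables are zero.

**Claim 4.2.** *The vector $\hat y$ is a good dual solution, $S$ is critical for it, and the originals of the edges of $F'$ are tight.*

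*Proof.* The vector is integer, and it is nonnegative by the choice of $p,q$ and by Claim 4.1. For an edge inside $S$ the three changes cancel, so its slack is the same as under $y$. By the definition of the weights in $G'$, each edge of $G'$ has the same slack under $y'$ as its original has under $\hat y$. Any remaining edge of $G$ corresponds to a discarded parallel edge, and its slack is at least that of the edge kept. Hence $\hat y$ is a dual solution and the originals of the edges of $F'$ are tight.

The family $\mathcal F(\hat y)$ consists of the members of $\mathcal F(y)$ properly contained in $S$, the members of $\mathcal F(y')$ contained in $V-S$, and possibly $S$. It is therefore laminar. These sets, including $S$, remain critical, since the tight edges and the smaller members inside them are unchanged. □

**Claim 4.3.** *Some factor $F$ of $G$ fits $\hat y$ and has the following properties: $F\cap i(S)$ is an even factor with $|S|-1$ edges, $F\cap i(V-S)$ is an even factor, and at most one edge of $F$ leaves $S$.*

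*Proof.* Take the originals of the edges of $F'$. At most one of them leaves $S$, and at most one enters $S$. If one leaves $S$, let $t$ be its tail. Otherwise $p'=0$ by (c), and we choose $t\in S$ with $\lambda^{out}_t=p$, so that $\hat\lambda^{out}_t=0$. In the same way, let $s$ be the head of the edge entering $S$ or, if there is none, a vertex of $S$ with $\hat\lambda^{in}_s=0$.

Adding $F_S(s,t)$ gives a factor $F$ with the listed properties. Condition (a) follows from Claim 4.2. Conditions (b) and (c) hold in $V-S$ because $F'$ fits $y'$. They hold in $S$ by the definition of $F_S(s,t)$ and the choice of $s$ and $t$. □

It remains to show that $F$ is an even factor. Suppose that it contains an odd dicycle $C$. By Claim 4.3, every odd dicycle of $F$ meets both $S$ and $V-S$, and hence uses the only edge of $F$ leaving $S$. Thus $C$ is the only odd dicycle of $F$.

Partition $V$ into $S$, the maximal members of $\mathcal F(\hat y)$ contained in $V-S$, and the remaining singletons. By Claims 4.2 and 4.3, Lemma 2.3 applies to $\hat y$, $F$ and this partition. It gives a critical set $U\supseteq S\cup V(C)$ which no edge of $F$ enters or leaves. Being a union of classes, $U$ separates $\hat y$. Consequently $F\cap i(V-U)$ is an even factor that fits the restriction of $\hat y$ to $G-U$, so this restriction is optimal.

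The pair $(\hat y,U)$ therefore satisfies (2), and $|U|>|S|$. This contradicts the choice of $S$. Hence $F$ is an even factor fitting the good dual solution $\hat y$, which completes the induction and proves Theorem 1.1. □
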